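# How Much Must a Linear Classifier Memorize?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner may be required not to fit part of its training data, for instance to protect copyrighted examples. Cheng, Duchi and Kuditipudi computed the cost of such a requirement in linear regression and found that optimal prediction needs training error far below the noise level. Their method depends on the squared loss, and the corresponding question for classification has remained open.

We answer it for halfspaces with Gaussian covariates and proportionally many samples. The answer holds for every prior on the target and every monotone noise model in which both labels are always possible. All asymptotically optimal learners have the same training error, given by an explicit function of the optimal test error that does not depend on the prior. This training error is strictly below the noise rate unless the target can be recovered with vanishing error. When the noise rate is at most $\epsilon$, forcing training error $\epsilon$ costs $(c+o(1))\,\epsilon/\ln(1/\epsilon)$ in test error, with an explicit constant $c$. A projection of the posterior mean attains this cost, as does an approximation to it using the reciprocal-loss penalty of Chu, Song and Yang.

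## 1 Introduction

Large models often fit their training data almost perfectly, including mislabeled examples. This is a concern when the data are private or copyrighted. Chu, Song and Yang [CSY23] proposed adding the reciprocal of the loss on protected data to the training objective, so that this loss cannot reach zero. Their proposal raises a statistical question: how much accuracy must *any* learner give up if its training loss has a floor?

Cheng, Duchi and Kuditipudi [CDK22] call this quantity the *cost of not fitting*. In overparameterized linear regression with small noise variance $\sigma^2$, they showed that optimal prediction requires training error $O(\sigma^4)$, and that the cost grows at least linearly above that level. Cheng and Barber [CB26] extended the theory to general priors. In both works the training and test errors are quadratic functions of the estimate.

Classification has no such structure. The constraint counts mistakes, the feasible set is a union of exponentially many cones, and the posterior mean has no closed form. To our knowledge, neither the cost nor the necessity of memorization had been established, even for logistic regression.

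This paper makes two contributions.

1. **The threshold.** We determine the training error $\epsilon_*$ of every asymptotically optimal halfspace learner. It depends only on the noise model and on the squared norm $q$ of the posterior mean, and it is strictly below the noise rate $\eta$ whenever $q<1$. For random label flips $\epsilon_*=\eta^{1/q+o(1)}$, so at low noise an optimal learner must fit almost all of the wrong labels.

2. **The cost.** We bound the cost of a floor $\epsilon$ from both sides and find its exact leading term near the threshold. With $n/d\to\alpha$, $\eta\le\epsilon$ and $\epsilon\to0$, the cost is
$$
(1+o(1))\,\frac{\alpha\sqrt{1-q}}{4\pi q^{3/2}}\cdot\frac{\epsilon}{\ln(1/\epsilon)}.
$$

For the upper bounds, we project the posterior mean onto the cone of halfspaces that err on the protected examples. A reciprocal penalty on each protected example approximates this projection. For the lower bounds, we need the distribution of the training margins of the posterior mean under an arbitrary prior. The main step is that one fake example can be hidden among $n$ noisy ones. One more real example therefore helps very little, which forces the posterior covariance to be small at every sample size.

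Section 4 defines the learner, Section 5 analyzes its objective, and Section 6 states the results.

## 2 Related Work

Three lines of work are close to ours.

**Necessity of Memorization.** The closest results are [CDK22, CB26], both for linear regression. Feldman [Fel20] and Brown et al. [BBF+21] prove that memorization is necessary for classification tasks built from many rare subpopulations. Our covariates come from a single Gaussian. Work on benign overfitting, such as [CL21], shows that fitting noisy labels can be harmless, but not that it is required.

**Floors on the Training Loss.** Flooding [IYS+20] holds the training loss at a fixed level as a regularizer. The reciprocal penalty of [CSY23], which is an inverse barrier in the language of optimization, does so for a protected subset in softmax regression. Neither work compares its learner with the best one obeying the same floor.

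**Bayes-Optimal Perceptrons.** The optimal test error was predicted in [OH91] and proved for product priors in [BKM+19]. For the noiseless model with uniform prior, the margin distribution was derived non-rigorously in [BTG97]. Our derivation is a cavity (leave-out) argument. Bounding posterior correlations by the gain from one more observation is an idea from [Mon08, RP19], where it gives concentration on average over the number of observations. We combine it with the idea of hiding a fake sample, from sample amplification [AGSV20]. The use of restricted isometry follows [CT05].

## 3 Preliminary

Section 3.1 fixes notation and Section 3.2 states the problem.

### 3.1 Notations

We write $x_+=\max(x,0)$, applied coordinatewise to vectors. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_V$ is the density of $N(0,V)$. For a matrix $A$, the submatrix with rows in $S$ is $A_S$, and $A^\dagger$ is the pseudoinverse. The square roots of the extreme eigenvalues of $AA^\top$ are $s_{\min}(A)$ and $s_{\max}(A)$.

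Throughout, $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. The symbol $o_P(1)$ denotes a quantity that tends to zero in probability in this limit.

### 3.2 Problem Definition

**Definition 1 (Model).** A *link* is a nonconstant, nondecreasing function $\Lambda:\mathbb R\to[0,1]$ with $\Lambda(z)+\Lambda(-z)=1$. A target $w$ is drawn from a prior on the unit sphere of $\mathbb R^d$. Given $w$, the examples are independent, with
$$
x_i\sim N(0,I_d),\qquad \Pr[y_i=y\mid x_i,w]=\Lambda(y\langle x_i,w\rangle),\quad y\in\{\pm1\}.
$$
The *noise rate* is the test error of $w$ itself, namely $\eta=\mathbb E\,\Lambda(-|z|)$ with $z\sim N(0,1)$.

Put $a_i=y_ix_i$, and let $A$ have rows $a_i$. Given $w$, the vector $a_i$ has density $2\Lambda(\langle a_i,w\rangle)$ with respect to $N(0,I_d)$. The posterior depends on the data only through $A$.

A link is *noisy* if $\Lambda>0$ everywhere. Examples are the logistic link $1/(1+e^{-z/\sigma})$, the probit link $\Phi(z/\sigma)$, and random flips, for which $\Lambda(z)=\eta$ when $z<0$. The *noiseless* link has $\Lambda(z)=0$ for $z<0$.

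**Assumption 2.** The link does not vary with $n$. Either it is noisy and the sequence of priors is arbitrary, or it is noiseless and the prior is uniform.

This assumption is in force throughout. For noisy links it also covers covariates $N(0,\Sigma)$ with $\Sigma$ invertible and $w^\top\Sigma w=1$, by a linear change of variables.

**Definition 3 (Cost of not fitting).** For a unit vector $v$, let
$$
\mathrm{err}(v)=\tfrac1n\,|\{i:\langle a_i,v\rangle\le0\}|,\qquad R(v)=\Pr[\langle a_{n+1},v\rangle\le 0\mid A],
$$
where $a_{n+1}$ is a fresh example. With $R_0=\inf_vR(v)$, define
$$
\mathrm{Cost}(\epsilon)=\inf\{R(v):\mathrm{err}(v)\ge\epsilon\}-R_0 .
$$

A *learner* is any rule, possibly randomized, that maps the data to a unit vector. Since $R$ is conditional on the data, a lower bound on the cost applies to all learners. As in [CDK22], the predictor is linear. Some restriction is needed, because an arbitrary function can be changed on $n$ points at no cost.

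## 4 Methodology: Reciprocal-Loss Classification

Section 4.1 introduces the distribution that governs the answer, and Section 4.2 defines the learner.

### 4.1 The Margin Law

Let
$$
m=\mathbb E[w\mid A],\qquad q=\|m\|^2,\qquad h_i=\langle a_i,m\rangle .
$$
For a general prior, $q$ is random and need not converge. We will show that the margins $h_i$ follow the law below.

**Definition 4 (Margin law).** For $q\in[0,1]$ put $V=1-q$. With $z\sim N(\omega,V)$, define
$$
Z(\omega)=\mathbb E\,\Lambda(z),\qquad N(\omega)=\mathbb E\,z\Lambda(z),\qquad h(\omega)=N(\omega)/Z(\omega).
$$
Let $\nu_q$ be the law of $h(\omega)$ when $\omega$ has density $2Z(\omega)$ with respect to $N(0,q)$. Let $Q_q$ be its quantile function. For $\epsilon<1$, set
$$
\epsilon_*(q)=\nu_q((-\infty,0]),\qquad J_q(\epsilon)=\int_0^\epsilon Q_q(u)_+^2\,du .
$$

### 4.2 The Objective

**Definition 5 (Reciprocal-loss classifier).** Let $S\subseteq[n]$ be a protected set and let $\gamma>0$. Write $\ell_i(v)=-\langle a_i,v\rangle$, which is the perceptron loss of a misclassified example. On the domain where $\ell_i(v)>0$ for all $i\in S$, define
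$$
L(v)=\|v-m\|^2+\frac{\gamma}{d}\sum_{i\in S}\ell_i(v)^{-1}.
$$
The learner outputs the direction of the minimizer $v_S$.

We take $\gamma=1/d$. To meet a floor $\epsilon$, the default choice of $S$ is the set of the $\lceil\epsilon n\rceil$ smallest margins.

## 5 Optimization Properties of the Objective $L$

We first show that $L$ is strongly convex, and then compare its minimizer with the best halfspace that errs on $S$.

### 5.1 Gradient and Hessian of $L$

**Lemma 6.** On the domain of $L$,
$$
\nabla L=2(v-m)+\frac\gamma d\sum_{i\in S}\frac{a_i}{\ell_i^2},\qquad
\nabla^2L=2I+\frac{2\gamma}d\sum_{i\in S}\frac{a_ia_i^\top}{\ell_i^3}\succeq 2I .
$$
If the domain is nonempty, then $v_S$ exists, is unique, and strictly misclassifies every example in $S$.

*Proof.* The formulas follow by differentiation. The domain is open and convex, and $L$ diverges at its boundary and at infinity. ∎

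In [CSY23] a large ridge term is needed to dominate the negative curvature of the reciprocal. Here each $\ell_i$ is linear, so there is no negative curvature.

### 5.2 The Minimizer Is Nearly Optimal

Let $K_S=\{v:A_Sv\le0\}$ and $D_S=\mathrm{dist}(m,K_S)$.

**Lemma 7.** Let $k=|S|$ and $s=s_{\min}(A_S)$.

- **Part 1.** Every unit $v\in K_S$ satisfies $\langle v,m\rangle_+^2\le q-D_S^2$. Moreover, $D_S\ge\|(h_S)_+\|/s_{\max}(A_S)$.
- **Part 2.** If $s>0$, then $D_S\le\|(h_S)_+\|/s$ and
$$
\|v_S-m\|^2\le\big(D_S+\sqrt{\gamma k}/s\big)^2+\sqrt\gamma\,k/d .
$$
- **Part 3.** If $\|v-m\|^2<q$, then $\langle v/\|v\|,m\rangle\ge\sqrt{q-\|v-m\|^2}$.

*Proof.* For Part 1, the point $\langle v,m\rangle_+v$ lies in $K_S$, and its squared distance from $m$ is $q-\langle v,m\rangle_+^2$. Also, every $u\in K_S$ satisfies $A_S(m-u)\ge h_S$ coordinatewise, so $\|A_S(m-u)\|\ge\|(h_S)_+\|$.

For Part 2, the point $m-A_S^\dagger(h_S)_+$ lies in $K_S$, which bounds $D_S$. Let $u$ be the projection of $m$ onto $K_S$, and put $v_0=u-\sqrt\gamma A_S^\dagger\mathbf 1$. Then $\ell_i(v_0)\ge\sqrt\gamma$ on $S$. The claim follows from $\|v_S-m\|^2\le L(v_S)\le L(v_0)$.

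For Part 3, the hypothesis gives $\langle v,m\rangle>0$, and the distance from $m$ to the line through $v$ is at most $\|v-m\|$. ∎

## 6 Memorization and Cost Guarantees

Section 6.1 identifies the threshold, Section 6.2 bounds the cost, and Section 6.3 gives sharp rates. Let $\Psi(c)$ be the test error of a unit vector whose inner product with $w$ is $c$. This function is continuous and strictly decreasing (Fact 14).

### 6.1 The Training Error of Optimal Learners

**Theorem 8 (Threshold).**

- **Part 1.** We have $R_0=\Psi(\sqrt q)+o_P(1)$, and $m/\|m\|$ attains this value up to $o_P(1)$.
- **Part 2.** Every learner with $R(v)=R_0+o_P(1)$ has $\mathrm{err}(v)=\epsilon_*(q)+o_P(1)$.
- **Part 3.** For a noisy link, $\epsilon_*$ is continuous and strictly increasing on $[0,1]$, with $\epsilon_*(0)=0$ and $\epsilon_*(1)=\eta$. For the noiseless link, $\epsilon_*\equiv0$.

Thus the test and training errors of an optimal learner lie on the curve $q\mapsto(\Psi(\sqrt q),\epsilon_*(q))$. The prior and $\alpha$ only select a point on it. The proof is in Appendix D.

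### 6.2 The Cost of Not Fitting

Define
$$
\delta(\beta)=\sqrt{\alpha\beta}\,\big(1+\sqrt{2\ln(e/\beta)}\big),\qquad
\Gamma_q(x)=\Psi\big(\sqrt{(q-x)_+}\big)-\Psi(\sqrt q),
$$
with $\delta(0)=0$. The function $\delta$ is increasing on $[0,1]$.

**Theorem 9 (Cost).** Fix $\epsilon\in(0,1)$ and put $\beta=(\epsilon-\epsilon_*(q))_+$. Then
$$
\mathrm{Cost}(\epsilon)\ge\Gamma_q\!\left(\frac{\alpha J_q(\epsilon)}{(1+\delta(\beta))^2}\right)-o_P(1).
$$
If $\delta(\epsilon)<1$, then also
$$
\mathrm{Cost}(\epsilon)\le\Gamma_q\!\left(\frac{\alpha J_q(\epsilon)}{(1-\delta(\epsilon))^2}\right)+o_P(1).
$$
The reciprocal-loss classifier attains the upper bound whenever the argument of $\Gamma_q$ stays below $q$ by a constant.

Suppose instead that the learner must err on a set of $\lceil\epsilon n\rceil$ indices fixed in advance, as in [CSY23]. Then the same bounds hold with $\beta=\epsilon$ and with $\epsilon\int t_+^2\,d\nu_q(t)$ in place of $J_q(\epsilon)$.

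**Corollary 10 (Memorization is necessary).** Fix a noisy link and $\alpha$.

- **Part 1.** For each $\theta>0$ there is $c>0$, independent of the priors, such that with probability tending to one, $q\le1-\theta$ implies $\mathrm{Cost}(\eta-c)\ge c$.
- **Part 2.** There is $c>0$ with the following property. Suppose a learner has training error at least $\eta-c$ with probability tending to one, uniformly over targets. Then its worst-case expected test error exceeds the minimax value over all learners by at least $c-o(1)$.

Both results are proved in Appendix E.

### 6.3 Sharp Rates

At low noise, the leading term of the cost does not depend on the link.

**Theorem 11 (Low noise).** Fix $\alpha$, a compact interval $I\subset(0,1)$, and $\theta>0$. The following holds for all sufficiently small $\epsilon$ and every model satisfying Assumption 2 with $\eta\le\epsilon$. With probability tending to one, $q\in I$ implies that $\mathrm{Cost}(\epsilon)$ is within a factor $1\pm\theta$ of
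$$
\frac{\alpha\sqrt{1-q}}{4\pi q^{3/2}}\cdot\frac{\epsilon}{\ln(1/\epsilon)} .
$$

For the uniform prior and small noise, $q$ lies with high probability in an interval $I$ that depends only on $\alpha$ (Lemma 17).

The next result is the counterpart of the $\sigma^4$ threshold in regression.

**Theorem 12 (Size of the threshold).** The following hold as the noise tends to zero, uniformly for $q$ in compact subsets of $(0,1)$.

| Link | Noise rate | Threshold $\epsilon_*(q)$ |
|---|---|---|
| Any noisy link | $\eta$ | at most $\eta^{1/q-o(1)}$ |
| Random flips | $\eta$ | $\eta^{1/q+o(1)}$ |
| Probit | $\Theta(\sigma)$ | $\exp\big(-(1+o(1))\frac{1-q}{2q\sigma^2}\big)$ |
| Logistic | $\Theta(\sigma)$ | $\exp\big(-(1+o(1))\frac{1-q}{8q\sigma^2}\big)$ |

At a fixed positive noise level, the cost starts cubically.

**Theorem 13 (Onset).** Suppose the link is noisy and $\|m\|^2$ converges in probability to a constant $q\in(0,1)$. Let $p>0$ be the density of $\nu_q$ at zero. For every $\theta>0$ and all sufficiently small $\beta>0$, with probability tending to one, $\mathrm{Cost}(\epsilon_*(q)+\beta)$ is within a factor $1\pm\theta$ of
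$$
\frac{\alpha\,|\Psi'(\sqrt q)|}{6p^2\sqrt q}\,\beta^3 .
$$

Appendix F proves these three theorems. The upper bounds in Theorems 11 and 13 are attained by reciprocal-loss classifiers.

## 7 Conclusion

With Gaussian covariates and noisy labels, an optimal linear classifier must fit its training set better than the target does, unless it can recover the target. This holds for every prior. We found the required training error exactly, and showed that a reciprocal-loss penalty pays the least possible price for exceeding it, to leading order.

Two limitations remain. Far above the threshold, Theorem 9 gives bounds rather than an exact formula. Also, our learner is a convex program once $m$ is known, but computing $m$ may be hard for some priors.

## Appendix

**Road map.** Appendix A collects standard facts. Appendix B shows that the posterior covariance is small, and Appendix C derives the margin law. Appendices D, E and F prove the results of Sections 6.1, 6.2 and 6.3.

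## A Preliminary

**Fact 14.** For $|c|<1$, put $\kappa=c/\sqrt{1-c^2}$ and let $z\sim N(0,1)$. Then
$$
\Psi(c)=2\,\mathbb E[\Lambda(z)\Phi(-\kappa z)],\qquad
\Psi'(c)=-(1-c^2)^{-3/2}\,\mathbb E[(2\Lambda(z)-1)\,z\,\varphi(\kappa z)]<0 .
$$
The function $\Psi$ is continuous on $[-1,1]$. For the noiseless link, $\Psi(c)=\arccos(c)/\pi$.

*Proof.* Condition on $\langle a,w\rangle$, which has density $2\Lambda\varphi$. Then differentiate, using $\mathbb E[z\varphi(\kappa z)]=0$. Continuity at $\pm1$ follows by dominated convergence. The last formula is the probability that a random hyperplane separates two unit vectors. ∎

**Fact 15 (Restricted isometry).** With probability at least $1-2/n$, every nonempty $S\subseteq[n]$ satisfies
$$
1-\delta(|S|/n)-o(1)\le\frac{s_{\min}(A_S)}{\sqrt d}\le\frac{s_{\max}(A_S)}{\sqrt d}\le1+\delta(|S|/n)+o(1),
$$
where $o(1)$ is uniform in $S$.

*Proof.* Changing the signs of rows preserves singular values, so we may replace $a_i$ by $x_i$. For a $k\times d$ standard Gaussian matrix, $s_{\min}$ and $s_{\max}$ lie within $\sqrt k+t$ of $\sqrt d$, except with probability $2e^{-t^2/2}$ [DS01]. Take $t=\sqrt{2k\ln(en/k)}+2\sqrt{\ln n}$ and sum over all $k$ and all sets of size $k$. ∎

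## B The Posterior Covariance Is Small

Let $m_j$ and $C_j$ be the posterior mean and covariance after $j$ examples. Put $M_j=\mathbb E\|w-m_j\|^2$ and $b=\mathbb E[2z\Lambda(z)]>0$, where $z\sim N(0,1)$.

**Lemma 16.** As $j,d\to\infty$,
$$
b^2\,\mathbb E\|C_j\|_F^2\le\mathbb E\|m_{j+1}-m_j\|^2=M_j-M_{j+1}\longrightarrow0 .
$$

*Proof.* The equality is orthogonality of martingale increments. For the inequality, note that $\mathbb E[a_{j+1}\mid w]=bw$ and $\mathbb E[a_{j+1}a_{j+1}^\top\mid w]=I$. Put $T=C_ja_{j+1}$. Then
$$
\mathbb E\langle m_{j+1}-m_j,T\rangle=\mathbb E\langle w-m_j,T\rangle=b\,\mathbb E\|C_j\|_F^2,\qquad \mathbb E\|T\|^2=\mathbb E\|C_j\|_F^2 .
$$
The Cauchy–Schwarz inequality gives the bound. It remains to prove the limit.

*Noisy link.* Given $j$ examples, insert an independent $N(0,I_d)$ vector at a uniformly random position. Conditionally on $w$, the padded sample has density
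$$
W=\frac1{j+1}\sum_{i=1}^{j+1}\frac1{2\Lambda(\langle a_i,w\rangle)}
$$
with respect to the law of $j+1$ real examples. Under that law the summands are i.i.d. They have mean one because $\Lambda>0$, and their distribution depends only on $\Lambda$. Hence $\mathbb E|W-1|\to0$, uniformly in $w$ and $d$.

Now apply the function $m_{j+1}$ to the padded sample. This is an estimator that uses only $j$ examples, and its squared error is at most $4$. Therefore
$$
M_j\le M_{j+1}+4\,\mathbb E|W-1| .
$$

*Noiseless link and uniform prior.* Condition on the first $j$ examples and on $x_{j+1}$. Since $y_{j+1}$ takes two values, the conditional mean of $\|m_{j+1}-m_j\|^2$ is
$$
\frac{\|\mathrm{Cov}(w,y_{j+1})\|^2}{\mathrm{Var}(y_{j+1})}\le\|C_j\|,
$$
or zero if the label is determined.

The posterior is the law of $g/\|g\|$, where $g$ is a standard Gaussian conditioned on a convex cone. Such a vector has covariance at most $I$ [BL76]. Its norm has the $\chi_d$ law and is independent of its direction. Thus
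$$
I\succeq\mathrm{Cov}(g)\succeq(\mathbb E\|g\|)^2C_j\succeq(d-1)C_j,
$$
and $M_j-M_{j+1}\le1/(d-1)$. ∎

For a unit vector $v$, we have $R(v)=\mathbb E[\Psi(\langle v,w\rangle)\mid A]$ and $\mathrm{Var}(\langle v,w\rangle\mid A)\le\|C_n\|_F$. Since $\Psi$ is uniformly continuous, Lemma 16 gives
$$
\sup_{\|v\|=1}\big|R(v)-\Psi(\langle v,m\rangle)\big|=o_P(1).\tag{1}
$$

**Lemma 17.** We have $q\ge\frac{\alpha b^2}{1+\alpha b^2}-o_P(1)$. For the uniform prior, also $q\le1-4^{-\alpha}+o_P(1)$.

*Proof.* Let $u$ be the direction of $\sum_ia_i$. Given $w$, this sum has component $n(b+o_P(1))$ along $w$. Its orthogonal component is Gaussian with squared norm $nd(1+o_P(1))$. Hence $\langle u,w\rangle\to\sqrt{\alpha b^2/(1+\alpha b^2)}$ in $L^1$. Conditioning on $A$ gives the same limit for $\langle u,m\rangle$, which is at most $\sqrt q$.

For the second claim, fix $x_1,\dots,x_n$, which are independent of $w$. Then $m$ takes at most $2^n$ values. A spherical cap of angular radius $\vartheta<\pi/2$ has measure at most $\sin^{d-1}\vartheta$. So if $\sin\vartheta<2^{-\alpha}$, the angle between $w$ and $m$ exceeds $\vartheta$ with probability tending to one. By Lemma 16, the cosine of this angle is $\sqrt q+o_P(1)$. ∎

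## C The Margin Law

**Lemma 18.** The map $r\mapsto\nu_r$ is weakly continuous on $[0,1]$. For every bounded continuous $f$ and every deterministic $S\subseteq[n]$ with $|S|\to\infty$,
$$
\frac1{|S|}\sum_{i\in S}f(h_i)=\int f\,d\nu_q+o_P(1).
$$

*Proof.* **Step 1: continuity.** Put $G(r)=\int f\,d\nu_r=\mathbb E[2Zf(N/Z)]$, where the integrand is zero when $Z=0$. In Definition 4, write $\omega=\sqrt r\,g$ and $z=\omega+\sqrt{1-r}\,\xi$, with $g,\xi$ independent standard normals. Then $z$ is standard normal, so it almost surely avoids the countably many discontinuities of $\Lambda$. Hence $Z$ and $N$ are continuous in $r$ as elements of $L^1$, and $G$ is continuous.

**Step 2: reduction to two examples.** Let $\mu$ be the posterior given $a_3,\dots,a_n$, and let $q'$ be the squared norm of its mean. Lemma 16 gives $q-q'=o_P(1)$. By exchangeability and a second-moment computation, it suffices to show that
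$$
\mathbb E\prod_{j=1,2}\big(f(h_j)-G(q')\big)\to0.\tag{2}
$$
By passing to subsequences, we may assume that $q'$ converges in law to a random variable $\bar q$.

Define
$$
U=\int\prod_{j=1,2}\Lambda(\langle a_j,w\rangle)\,d\mu(w),\qquad
U_i=\int\langle a_i,w\rangle\prod_{j=1,2}\Lambda(\langle a_j,w\rangle)\,d\mu(w).
$$
By Bayes' rule, $h_i=U_i/U$. Let $\mathbb P_0$ be the law under which $a_1,a_2$ are standard Gaussian vectors, independent of each other and of the remaining examples. The true law has density $4U$ with respect to $\mathbb P_0$. So the left side of (2) equals
$$
\mathbb E_0\Big[4U\prod_{j=1,2}\big(f(U_j/U)-G(q')\big)\Big].\tag{3}
$$
Set the integrand to zero at $U=0$. It is then a bounded continuous function of $(q',U,U_1,U_2)$.

**Step 3: the limit under $\mathbb P_0$.** Draw $w^1,\dots,w^K$ independently from $\mu$, and let $C$ be the covariance of $\mu$. For $k\ne l$, the conditional mean of $\langle w^k,w^l\rangle$ is $q'$. Its conditional variance is at most $\|C\|_F^2+2\|C\|_F$, which tends to zero by Lemma 16. Also $\|w^k\|=1$.

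Given these draws, the vectors $(\langle a_j,w^k\rangle)_{k\le K}$ for $j=1,2$ are independent centered Gaussians. Their covariance is the Gram matrix of the draws. Therefore, jointly with $q'$, they converge in law to
$$
\omega_j+\sqrt{1-\bar q}\,\xi_{jk}.
$$
Here, given $\bar q$, the variables $\omega_j\sim N(0,\bar q)$ and $\xi_{jk}\sim N(0,1)$ are all independent. Each limit variable is standard normal and so avoids the discontinuities of $\Lambda$.

Replacing the integrals $U,U_1,U_2$ by averages over the $K$ draws changes each by at most $K^{-1/2}$ in $L^2$. The same bound holds in the limit model. Letting $n\to\infty$ and then $K\to\infty$, we obtain
$$
(q',U,U_1,U_2)\Rightarrow\big(\bar q,\ Z(\omega_1)Z(\omega_2),\ N(\omega_1)Z(\omega_2),\ Z(\omega_1)N(\omega_2)\big).
$$
Given $\bar q$, the limit of (3) is the square of $\mathbb E[2Z(\omega)(f(h(\omega))-G(\bar q))]$. This is zero by the definition of $G$. ∎

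**Consequences.** Let $\hat\nu$ be the empirical law of the margins. Metrize weak convergence by a countable family of bounded Lipschitz functions. By Lemma 18, the distance from $\hat\nu$ to $\nu_q$ is $o_P(1)$. The family $\{\nu_r:r\in[0,1]\}$ is compact. Hence $T(\hat\nu)=T(\nu_q)+o_P(1)$ for every functional $T$ that is weakly continuous at each $\nu_r$.

We use two such functionals. The first is the mass of $(-\infty,0]$. It qualifies because no $\nu_r$ has an atom at zero:

- For $0<r<1$, $h(\omega)$ is the mean of the exponential family with base measure $\Lambda(z)e^{-z^2/2V}dz$ and parameter $\omega/V$. Thus $h'>0$, and $\nu_r$ has a density.
- The law $\nu_1$ has density $2\Lambda\varphi$.
- The law $\nu_0$ is the point mass at $b>0$.

The second is $\int_0^\epsilon Q(u)_+^2du$ for $\epsilon<1$. It qualifies because, under weak convergence, quantiles converge almost everywhere and stay bounded above on $(0,\epsilon]$.

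Writing $h_{(1)}\le\dots\le h_{(n)}$ for the sorted margins, we get
$$
\frac{|\{i:h_i\le0\}|}n=\epsilon_*(q)+o_P(1),\qquad
\frac1n\sum_{i\le\lceil\epsilon n\rceil}(h_{(i)})_+^2=J_q(\epsilon)+o_P(1).\tag{4}
$$
Both $\epsilon_*(q)$ and $J_q(\epsilon)$ are continuous in $q$.

Finally, Jensen's inequality gives $\mathbb Eh_i^4\le\mathbb E\langle a_i,w\rangle^4=3$, and likewise $\int t^4d\nu_r\le3$. By truncation, Lemma 18 therefore also holds for $f(t)=t_+^2$.

## D The Threshold

*Proof of Theorem 8.* **Part 1** follows from (1), since $\Psi$ is decreasing.

**Part 2.** By (1) and uniform continuity of $\Psi^{-1}$, we have $\langle v,m\rangle=\sqrt q-o_P(1)$. Hence $\|\sqrt q\,v-m\|=o_P(1)$. Fact 15 gives $s_{\max}(A)^2=O(n)$, so the margins of $\sqrt q\,v$ differ from the $h_i$ by $o_P(1)$ in mean square. Their empirical law is therefore also within $o_P(1)$ of $\nu_q$. Since $q>0$ with probability tending to one, the mass it gives to $(-\infty,0]$ is $\mathrm{err}(v)$. The claim follows as in (4).

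**Part 3.** For the noiseless link $h>0$, so $\epsilon_*\equiv0$. Now let the link be noisy. Continuity and the endpoint values follow from Appendix C. It remains to show that $\epsilon_*'(q)>0$ on $(0,1)$.

The exponential family in Appendix C has full support, so $h$ increases from $-\infty$ to $\infty$. Let $\omega_*=\omega_*(q)$ be its zero. Primes on $Z$, $N$ and $\varphi_q$ denote derivatives in $\omega$. Gaussian integration by parts gives $N=\omega Z+VZ'$. Since $Z'>0$,
$$
\omega_*=-V\,\frac{Z'(\omega_*)}{Z(\omega_*)}<0,\qquad
\epsilon_*(q)=2\int_{-\infty}^{\omega_*}Z\varphi_q\,d\omega.\tag{5}
$$

We have the heat equations
$$
\partial_qZ=-\tfrac12Z'',\qquad \partial_qN=-\tfrac12N'',\qquad \partial_q\varphi_q=\tfrac12\varphi_q''.
$$
Differentiating $N(\omega_*)=0$ gives $d\omega_*/dq=N''/(2N')$. With all functions evaluated at $\omega_*$, it follows that
$$
\epsilon_*'(q)=Z\varphi_q\frac{N''}{N'}+Z\varphi_q'-Z'\varphi_q
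=Z\varphi_q\Big(\frac{N''}{N'}+\frac{\omega_*}V-\frac{\omega_*}q\Big).
$$

Let $z\sim N(\omega_*,V)$, so that $\mathbb E[z\Lambda(z)]=0$. Differentiating the Gaussian density gives
$$
N'=\frac{\mathbb E[z^2\Lambda(z)]}{V},\qquad
N''=\frac{\mathbb E[(z^3-2\omega_*z^2)\Lambda(z)]}{V^2}.
$$
One more integration by parts yields
$$
\frac{N''}{N'}+\frac{\omega_*}V
=\frac{\mathbb E[(z-\omega_*)z^2\Lambda(z)]}{V\,\mathbb E[z^2\Lambda(z)]}
=\frac{2\,\mathbb E[z\Lambda(z)]+\int t^2\varphi_V(t-\omega_*)\,d\Lambda(t)}{\mathbb E[z^2\Lambda(z)]}.
$$
This is nonnegative, because the first term of the numerator is zero and $\Lambda$ is nondecreasing. Since $-\omega_*/q>0$, we conclude that $\epsilon_*'(q)>0$. ∎

## E The Cost

*Proof of Theorem 9.* Put $k=\lceil\epsilon n\rceil$ and $k_0=|\{i:h_i\le0\}|$.

**Lower bound.** Let $v$ be a unit vector with $\mathrm{err}(v)\ge\epsilon$. It errs on a set $S$ of $(k-k_0)_+$ examples with $h_i>0$. By (4), uniformly over all such sets,
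$$
|S|/n=\beta+o_P(1),\qquad
\|(h_S)_+\|^2\ge\sum_{i\le k}(h_{(i)})_+^2=n\big(J_q(\epsilon)+o_P(1)\big).
$$
Part 1 of Lemma 7 and Fact 15 give
$$
\langle v,m\rangle_+^2\le q-\frac{\alpha J_q(\epsilon)}{(1+\delta(\beta))^2}+o_P(1).
$$
This also holds when $S$ is empty, since the sum above then vanishes. Now apply (1).

**Upper bound.** Let $S$ index the $k$ smallest margins. By Fact 15, $s_{\min}(A_S)\ge(1-\delta(\epsilon)-o(1))\sqrt d$. Part 2 of Lemma 7, with $\gamma=1/d$, and (4) give
$$
\|v_S-m\|^2\le\frac{\alpha J_q(\epsilon)}{(1-\delta(\epsilon))^2}+o_P(1).
$$
If $\|v_S-m\|^2<q$, apply Part 3 of Lemma 7 and (1).

Otherwise it suffices to find a feasible unit vector with $\langle v,m\rangle\ge0$. The condition $\delta(\epsilon)<1$ implies $k<d$ for large $n$, so the kernel of $A_S$ contains one.

**Prescribed set.** Use the prescribed $S$ in both arguments. Replace (4) by Lemma 18 with $f(t)=t_+^2$. ∎

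*Proof of Corollary 10.* For Part 1, Theorem 8 lets us choose $\epsilon$ with $\epsilon_*(1-\theta)<\epsilon<\eta$. The function $q\mapsto J_q(\epsilon)$ is continuous and positive on $[0,1-\theta]$, so it is bounded away from zero there. By Lemma 17, $q$ is also bounded away from zero. Theorem 9 then gives $\mathrm{Cost}(\epsilon)\ge c'$ for a constant $c'>0$. Take $c=\min(c',\eta-\epsilon)$.

For Part 2, use the uniform prior. By Lemma 17 and Part 1, the learner's expected test error, averaged over targets, is at least $\mathbb ER_0+c-o(1)$. The rule $m/\|m\|$ commutes with rotations, so it has the same expected test error for every target. That error is $\mathbb ER_0+o(1)$, which therefore bounds the minimax value from above. ∎

## F Sharp Rates

All estimates are uniform for $q$ in a compact subset of $(0,1)$. We use the Gaussian tail expansions
$$
\Phi(-t)\sim\frac{\varphi(t)}t,\qquad \varphi(t)-t\,\Phi(-t)\sim\frac{\varphi(t)}{t^2}\qquad(t\to\infty).\tag{6}
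$$
For the noiseless link, at $\omega=-t\sqrt V$, the functions $Z$ and $N$ are
$$
Z_0=\Phi(-t),\qquad N_0=\sqrt V\,\big(\varphi(t)-t\,\Phi(-t)\big).
$$

Let $F(\omega)=2\int_{-\infty}^\omega Z\varphi_q$, so that $Q_q(F(\omega))=h(\omega)$. For every link, $Z$ is increasing and $Z\ge Z_0/2$. Hence, for $\omega<0$,
$$
Z_0(\omega-1)\,\varphi_q(\omega-1)\le F(\omega)\le2Z(\omega)\,\Phi(\omega/\sqrt q).\tag{7}
$$

### F.1 Low Noise

*Proof of Theorem 11.* For $z\ne0$, the link differs from the noiseless one by $e(z)=\Lambda(-|z|)$ in absolute value, and $\int e\varphi=\eta$. Thus $\int_{-1}^1e=O(\eta)$. By monotonicity, $e(z)=O(\eta)$ for $|z|\ge1$. It follows that
$$
|Z(\omega)-Z_0(\omega)|+|N(\omega)-N_0(\omega)|=O\big(\eta(1+|\omega|)\big).\tag{8}
$$

Put $\lambda=\ln(1/\epsilon)$. For a constant $\kappa\in(0,1/q)$, let $\omega_\kappa=-\sqrt{2\kappa qV\lambda}$. By (6), both $Z_0(\omega_\kappa)$ and $N_0(\omega_\kappa)$ equal $\epsilon^{\kappa q+o(1)}$. Since $\eta\le\epsilon$ and $\kappa q<1$, the error in (8) is negligible. Using (6), (7) and $q+V=1$, we get
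$$
h(\omega_\kappa)\sim\sqrt{\frac V{2\kappa q\lambda}},\qquad F(\omega_\kappa)=\epsilon^{\kappa+o(1)}.\tag{9}
$$

Choose $\kappa_-<1<\kappa_+$ close to one. By (9), $Q_q(u)\le h(\omega_{\kappa_-})$ for all $u\le\epsilon$. Also $Q_q(u)\ge h(\omega_{\kappa_+})$ outside an initial interval of length $o(\epsilon)$. Letting $\kappa_\pm\to1$ gives
$$
J_q(\epsilon)\sim\frac{V\epsilon}{2q\lambda}.
$$

By Fact 14, $\Psi'(c)=-1/(\pi\sqrt{1-c^2})+O(\eta)$ on compact subsets of $(0,1)$. So $\Gamma_q(x)\sim x/(2\pi\sqrt{qV})$ as $x,\eta\to0$. Since $\delta(\epsilon)\to0$, both bounds of Theorem 9 are asymptotic to
$$
\frac{\alpha}{2\pi\sqrt{qV}}\cdot\frac{V\epsilon}{2q\lambda}=\frac{\alpha\sqrt V}{4\pi q^{3/2}}\cdot\frac\epsilon\lambda .\qquad∎
$$

### F.2 Size of the Threshold

*Proof of Theorem 12.* **Any link.** Apply (9) with $\epsilon=\eta$. Since $h(\omega_\kappa)>0$, we have $\epsilon_*\le F(\omega_\kappa)=\eta^{\kappa+o(1)}$. Let $\kappa\uparrow1/q$.

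**Random flips.** Here $Z=\eta+(1-2\eta)Z_0$ and $N=\eta\omega+(1-2\eta)N_0$. With $\omega_*=-t\sqrt V$, the equation $N=0$ reads
$$
\eta t=(1-2\eta)\big(\varphi(t)-t\,\Phi(-t)\big).
$$
So $t\to\infty$, and (6) gives $t^2\sim2\ln(1/\eta)$. Since $Z\ge\eta$,
$$
\epsilon_*\ge2\eta\,\Phi\big(-t\sqrt{V/q}\big)=\eta^{1+V/q+o(1)}=\eta^{1/q+o(1)}.
$$
This matches the general upper bound.

**Probit.** Here $Z=\Phi(\omega/\tau)$ with $\tau^2=V+\sigma^2$. With $\omega_*=-\tau t$, equation (5) becomes
$$
\frac{\varphi(t)}{t\,\Phi(-t)}=1+\frac{\sigma^2}V .
$$
So $t\to\infty$, and (6) gives $t^2\sim V/\sigma^2$. Thus $\omega_*\sim-V/\sigma$.

**Logistic.** Write $\Lambda(z)=e^{z/2\sigma}/(2\cosh(z/2\sigma))$. The function $\Lambda(z)\varphi_V(z-\omega)$ is even in $z$ when $\omega=-V/(2\sigma)$, so this value is $\omega_*$. Moreover,
$$
Z(\omega_*)=e^{-\omega_*^2/2V}\int\frac{\varphi_V(z)}{2\cosh(z/2\sigma)}\,dz=\Theta(\sigma)\,e^{-\omega_*^2/2V}.
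$$

In the last two cases $\ln Z(\omega_*)\sim-\omega_*^2/(2V)$. Then (7) gives $\ln\epsilon_*\sim-\omega_*^2/(2qV)$. Substituting the two values of $\omega_*$ completes the proof. ∎

### F.3 Onset

*Proof of Theorem 13.* The density of $\nu_q$ at $h(\omega)$ is $2Z(\omega)\varphi_q(\omega)/h'(\omega)$, which is continuous and positive. Hence, as $\beta\to0$ and $x\to0$,
$$
J_q(\epsilon_*+\beta)\sim\frac{\beta^3}{3p^2},\qquad \Gamma_q(x)\sim\frac{|\Psi'(\sqrt q)|}{2\sqrt q}\,x .
$$
The lower bound follows from Theorem 9, since $\delta(\beta)\to0$.

For the upper bound, $\delta(\epsilon_*)$ may exceed one, so we protect only the examples near the boundary. Fix small $t,\zeta>0$ such that $\delta_t:=\delta(\nu_q([-t,t]))<1$. Put $\epsilon'=\epsilon_*+(1+\zeta)\beta$ and
$$
S=\{i:-t<h_i\le Q_q(\epsilon')\}.
$$
For small $\beta$ we have $Q_q(\epsilon')<t$. Lemma 7, Fact 15 and Lemma 18 then give
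$$
\|v_S-m\|^2\le\frac{\alpha J_q(\epsilon')}{(1-\delta_t)^2}+o_P(1).
$$

The vector $v_S$ errs on all of $S$. If it correctly classifies an example with $h_i\le-t$, then $|\langle a_i,v_S-m\rangle|>t$. The fraction of such examples is at most
$$
\frac{s_{\max}(A)^2\,\|v_S-m\|^2}{nt^2}=O(\beta^3/t^2)+o_P(1).
$$
For small $\beta$ this is below $\zeta\beta/2$. So the training error of $v_S$ is at least $\epsilon_*+\beta$ with probability tending to one.

By Part 3 of Lemma 7 and (1), its excess test error is at most the claimed value times $(1+\zeta)^3(1-\delta_t)^{-2}$, up to a factor that tends to one with $\beta$ and an additive $o_P(1)$. Taking $t$ and $\zeta$ small completes the proof. ∎
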